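# The self distance of exact but dependent trajectories in the stochastic simulation of chemically reacting systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The self distance of $N$ independent runs of the stochastic simulation algorithm is of order $N^{-1/2}$. We ask how small it can be when the runs may depend on each other but each must keep the exact path law. Consider a non-explosive one-species network whose reactions change the copy number by one, with $R<\infty$ reactions expected in $[0,T]$. We construct $N$ exact trajectories whose largest Kolmogorov error over $[0,T]$ has mean $O(N^{-1}\log^6(N+R+1))$, with an absolute constant. For an arbitrary non-explosive network we obtain a mean histogram error of at most $4\rho/N$ at every time, where $\rho$ is comparable to the number of states occupied by $N$ independent runs. This order is optimal, up to a constant, for some $N$ in every dyadic range on which $\rho\ge2$. In contrast, couplings that do not anticipate the future cannot improve on $N^{-1/2}$ away from equilibrium. These are existence results: the constructions use the transition probabilities.

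## 1. Introduction

The distribution of a chemically reacting system is usually estimated from many runs of the stochastic simulation algorithm (SSA) [1]. Cao and Petzold [2] measured the accuracy of such an estimate by the *self distance*, the distance between two independent sets of $N$ runs. For large $N$ they bounded the mean histogram self distance with $K$ bins by $\sqrt{4K/(\pi N)}$. For continuous distributions they found the mean Kolmogorov self distance to be asymptotically $\log2\,\sqrt{\pi/N}$. They compared these quantities to round-off error, and proposed to monitor the distance along a whole time interval.

The comparison raises a question. The actual round-off error of an empirical distribution is $1/N$, which is far smaller than $N^{-1/2}$. Is the rest of the self distance the price of exactness, or only of independence? At a single time, stratified sampling removes it. The difficulty is to remove it at all times at once, with the same $N$ trajectories, each having exactly the SSA law.

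Several methods use dependence between trajectories. Array-RQMC sorts the trajectories at each step and advances them with quasi-random numbers. For suitable scalar chains and a fixed number of steps, its stratified version has root mean square error $O(N^{-3/4})$ [3]. Fixed-horizon results for other models are given in [4,5], and experiments on reaction networks in [6,7]. Rotor-router schemes move tokens deterministically in discrete time. For simple random walk they give logarithmic discrepancy on intervals [8]. For ergodic finite chains, their total variation bounds grow with the number of transitions and the mixing time [9]. We know of no earlier bound near $1/N$ that holds over a time interval and uniformly over all birth–death rates.

This paper makes three contributions.

1. For birth–death networks, such as the Schlögl reaction, the Kolmogorov self distance can be made $1/N$ up to logarithms, simultaneously over $[0,T]$ (Theorem 4.1). The model enters only through the logarithm of the expected number of reactions.
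2. For general networks, the histogram self distance can be reduced to a constant times the number of occupied states divided by $N$ (Theorem 4.3). Theorem 5.2 gives a matching lower bound along a sequence of sample sizes.
3. Away from equilibrium, the order $N^{-1/2}$ persists for every nonanticipating coupling (Theorem 5.1). The limitation found in [2] therefore extends well beyond independent runs.

We borrow several tools. Rounding that preserves linear totals comes from Beck and Fiala [10], from Beck's work on rectangles [11] and from the cube method [12]. Its combination with concentration is due to Bansal and Garg [13] and Bansal [14]. Bisection in time goes back to Lévy and is central in [15]. The main new ingredient is Lemma 4.2, which shows that the distribution function of any birth–death bridge is close to a function of logarithmic variation in its two endpoints.

Our results concern attainable accuracy and say nothing about cost. The constructions require transition probabilities, and the constants have not been tuned.

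Section 2 gives the background and Section 3 the rounding lemmas. Section 4 contains the constructions and Section 5 the lower bounds. Section 6 treats the Schlögl reaction, and Section 7 concludes.

## 2. Background

### 2.1. SSA and birth–death networks

A network with finitely many reaction channels defines a Markov jump process $X$ on a countable set $\mathcal X$, with generator $Q$ and a given initial law. We always assume that it does not explode. The SSA samples its path law $\mu$. The law $p_t$ of $X(t)$ solves the master equation $\dot p_t=p_tQ$. We write $\nu g$ for the integral of $g$ against $\nu$, and $C$ for absolute constants.

A *birth–death network* has one species, and each of its reactions changes the copy number by $\pm1$. A kernel $G$ is *totally positive of order two* (TP2) if
$$G(z,u)G(z',u')\ge G(z,u')G(z',u)\qquad(z<z',\ u<u').$$
The transition kernels of a birth–death network are TP2. Indeed, by Karlin and McGregor [16], the difference of the two sides is the probability that two independent copies go from $(z,z')$ to $(u,u')$ without meeting.

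### 2.2. Exact ensembles and their self distance

**Definition 2.1.** An *exact ensemble* is a family of processes $X^1,\dots,X^N$ on one probability space, each with law $\mu$. It is *concentrated* if, for all bounded measurable path functionals $\varphi_i\ge0$,
$$E\prod_i\varphi_i(X^i)^{1/3}\le\prod_i(\mu\varphi_i)^{1/3}.\tag{1}$$

Taking $\varphi_i=e^{3\theta\psi_i}$ with $\psi_i$ bounded, and expanding at $\theta=0$, we obtain
$$\operatorname{Var}\sum_i\psi_i(X^i)\le3\sum_i\operatorname{Var}\psi_i(X^i).\tag{2}$$
So for any bounded path functional, a concentrated ensemble has at most three times the variance of independent runs.

Let $n_t(x)$ be the number of members in state $x$ at time $t$, and put $e_t=n_t/N-p_t$. The errors of interest are
$$\mathcal K(t)=\sup_y|e_t([0,y])|,\qquad D_K(t)=\sum_{k=1}^K|e_t(B_k)|,\qquad D(t)=\sum_x|e_t(x)|.$$
The first is the Kolmogorov error for one species. The second is the histogram error for a fixed partition $B_1,\dots,B_K$ of $\mathcal X$. The third is the histogram error at full resolution.

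The corresponding self distance is obtained by replacing $p_t$ with the empirical distribution of an independent copy of the ensemble. By Jensen's inequality and the triangle inequality, its mean lies between the mean error and twice the mean error. This remains true with a supremum over time. We therefore state all results for the errors.

## 3. Dependent rounding

Let $w=(w^1,\dots,w^N)$ be probability vectors on a countable set. A random family $W$ of probability vectors is a *rounding* of $w$ if $EW^i=w^i$ for all $i$, and
$$E\prod_i(W^ig_i)^{1/3}\le\prod_i(w^ig_i)^{1/3}\qquad\text{for all bounded }g_i\ge0.\tag{3}$$
A rounding of a rounding is a rounding. By Jensen's inequality, replacing each $w^i$ by the point mass at an independent draw from $w^i$ is also a rounding.

**Lemma 3.1.** *Let $F$ be a finite set of pairs $(i,x)$ with $w^i(x)>0$. Let $\mathcal H_i$ be the space of vectors with zero sum supported on $\{x:(i,x)\in F\}$. Suppose that $\mathcal H=\bigoplus_i\mathcal H_i$ has dimension $m\ge1$, and fix at most $m/2$ linear functionals on $\mathcal H$. Then there is a rounding $W$ such that $W-w$ lies in $\mathcal H$, the functionals vanish on $W-w$, and at least one entry of $W$ in $F$ is zero.*

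This is a block version of the sub-isotropic step of [13,14]. It is proved in Appendix A. We first use it in the manner of [10,11].

**Lemma 3.2.** *Let $w^1,\dots,w^N$ be probability vectors on $\mathbb Z_+$, and let $u_i,v_i$ be numbers. There are random variables $Z_i$ such that $(\delta_{Z_i})$ is a rounding of $w$ and, almost surely, for all intervals $I,I'$,*
$$\Big|\sum_{i:\,u_i\in I}\big(\mathbf 1\{Z_i\in I'\}-w^i(I')\big)\Big|\le\beta_N:=C\log^4(2N).$$
*The same bound holds simultaneously with $v_i$ in place of $u_i$.*

**Proof.** A measure of mass $N$ on $\mathbb Z_+$ admits a partition into at most $2N$ intervals, each of which is a single point or has mass at most one. To obtain it, take the points at which the cumulative mass first reaches $1,\dots,N-1$, and the gaps that they leave. Apply this to $\sum_iw^i$ and call the intervals *cells*. We first round the vectors of cell probabilities.

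Order the indices $i$ once by $u_i$ and once by $v_i$. A *box* is the product of a dyadic block of indices, in either order, and a dyadic block of cells. With $\lambda=1+\lceil\log_2(2N)\rceil$, each entry lies in at most $k=2\lambda^2$ boxes.

Let $F$ be the set of entries that are currently in $(0,1)$. An index with one entry in $F$ has at least two, so $m\ge|F|/2$. Fewer than $|F|/4$ boxes contain more than $4k$ entries of $F$. Apply Lemma 3.1, preserving the sums over these boxes, and repeat until $F$ is empty. A box sum is unchanged until the box has at most $4k$ fractional entries. Its total change is therefore at most $4k$.

Each $i$ now has one cell. Draw the $Z_i$ independently from $w^i$ conditioned on these cells.

The indices with $u_i\in I$, times the cells contained in $I'$, form a disjoint union of at most $4\lambda^2$ boxes. At most two further cells meet $I'$. Each of them has mass at most one and receives at most $1+4k$ points. The error is thus at most $16\lambda^2k+2(1+4k)$. □

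## 4. Self distance of exact ensembles

### 4.1. The Kolmogorov distance

**Theorem 4.1.** *Consider a non-explosive birth–death network with any initial law. Suppose that the expected number $R$ of reactions in $[0,T]$ is finite. For every $N$ there is a concentrated exact ensemble with*
$$E\sup_{0\le t\le T}\mathcal K(t)\le\frac{C\log^4(2N)\,\log^2(N+R+1)}{N},$$
*where $C$ is an absolute constant.*

**Proof.** We need one more lemma, proved in Appendix B. A *rectangle* is a product of two intervals of $\mathbb Z_+$, possibly unbounded.

**Lemma 4.2.** *Let $(U,Z,V)$ take values in $\mathbb Z_+^3$, with law $p(z)G(z,u)G'(z,v)$, where $G$ and $G'$ are TP2 stochastic kernels. Fix $y$ and $0<\varepsilon<1$, and put*
$$h(u,v)=P(Z\le y\mid U=u,V=v).$$
*There is a finite linear combination $g$ of indicators of rectangles such that $E|h(U,V)-g(U,V)|\le6\varepsilon$ and the absolute values of its coefficients sum to at most $5+24\log(1/\varepsilon)$.*

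*The grid.* Let $J=2^\ell$ be the least power of two with $J\ge NR+3$. The expected number of reactions in $[0,t]$ is continuous in $t$. We can therefore choose $0=t_1\le\dots\le t_{J-1}=T$ with at most $1/N$ reactions expected between consecutive points.

Put $Y_j=X(t_j)$, and add the constants $Y_0=Y_J=0$. For $a<j<b$, the triple $(Y_a,Y_j,Y_b)$ satisfies the hypothesis of Lemma 4.2. This follows from the Markov property, because time reversal multiplies a kernel by functions of one variable and so preserves TP2.

*The construction.* We sample the values $Y^i_j$ by repeated bisection of the index interval $[0,J]$. Suppose that $[a,b]$ is to be bisected at $c$. Put $u_i=Y^i_a$ and $v_i=Y^i_b$, and let $w^i$ be the law of $Y_c$ given $Y_a=u_i$, $Y_b=v_i$. Draw $Y^1_c,\dots,Y^N_c$ by Lemma 3.2. When the grid is full, complete the $N$ paths independently, each from $\mu$ conditioned on its grid values.

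For bounded $\varphi_i\ge0$, let $\Phi_i$ be the $\mu$-expectation of $\varphi_i$ given the values sampled so far for member $i$. By the Markov property, $w^i$ is the $\mu$-conditional law of $Y_c$ given all these values. Hence each $\Phi_i$ is a martingale along the construction, and $\prod_i\Phi_i^{1/3}$ is a supermartingale by (3). The ensemble is therefore exact and concentrated.

*The error at a grid time.* Fix $j$ and $y$. Follow the nested intervals $[a_r,b_r]$ of the bisection that have $j$ in their interior, starting with $[a_0,b_0]=[0,J]$. When $j$ is the midpoint, end the sequence with the left half. There are at most $\ell$ steps. Define
$$h_r(u,v)=P(Y_j\le y\mid Y_{a_r}=u,\ Y_{b_r}=v),\qquad M_r=\sum_ih_r(Y^i_{a_r},Y^i_{b_r}).$$
The first term of the sequence $M_r$ is $Np_{t_j}([0,y])$, and the last is $n_{t_j}([0,y])$. Moreover, $M_r$ is the conditional expectation of $M_{r+1}$ just before $[a_r,b_r]$ is bisected.

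Approximate $h_{r+1}$ by the function $g$ of Lemma 4.2. At the last step, $h_{r+1}=\mathbf 1\{v\le y\}$ is already the indicator of a rectangle. One argument of $g$ is the newly drawn value, and the other is $u_i$ or $v_i$. Applying Lemma 3.2 to each rectangle gives
$$|M_{r+1}-M_r|\le\beta_N\big(5+24\log(1/\varepsilon)\big)+|\xi_{j,y,r}|.$$
Here $\xi_{j,y,r}$ is the sum of $h_{r+1}-g$ over the members, minus its conditional expectation. Since every member is exact, $E|\xi_{j,y,r}|\le12N\varepsilon$.

Partition $\mathbb Z_+$ for the measure $Np_{t_j}$ as in Lemma 3.2. By monotonicity in $y$, restricting $y$ to the at most $2N$ right endpoints of the cells changes $N\mathcal K(t_j)$ by at most one. This leaves at most $2NJ\ell$ triples $(j,y,r)$. With $\varepsilon=1/(24N^2J\ell)$, the sum of all the $|\xi_{j,y,r}|$ has mean at most one. Therefore
$$E\max_jN\mathcal K(t_j)\le\ell\,\beta_N\big(5+24\log(1/\varepsilon)\big)+2.\tag{4}$$

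*The error between grid times.* Let $A_j$ be the number of members that react in $(t_j,t_{j+1}]$. Each does so with probability at most $1/N$. Hence, for $t$ in this interval,
$$N\mathcal K(t)\le N\mathcal K(t_j)+A_j+1.$$
By (1), $Ee^{A_j/3}\le(1+(e-1)/N)^{N/3}\le2$, so $E\max_jA_j\le3\log(2J)$. Both $\ell$ and $\log(1/\varepsilon)$ are at most $C\log(N+R+1)$, and the theorem follows from (4). □

**Remark 4.1.** Only the logarithmic factors can be improved. Suppose that some $p_t([0,y])$ changes by at least $1/N$ during $[0,T]$. By continuity, $Np_t([0,y])$ is a half-integer at some time. Then every ensemble has $\sup_t\mathcal K(t)\ge1/(2N)$.

**Remark 4.2.** For bins that are intervals, $D_K\le2K\,\mathcal K$. The theorem thus also controls all histograms of the copy number, at all times in $[0,T]$.

### 4.2. The histogram distance

For general networks we have no total positivity, and we round forward in time instead. Define
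$$\rho_N(t)=\sum_x\min\{1,Np_t(x)\}.$$
The expected number of distinct states among $N$ independent runs at time $t$ lies between $(1-1/e)\rho_N(t)$ and $\rho_N(t)$.

**Theorem 4.3.** *For every non-explosive network, every initial law and every $N$, there is a concentrated exact ensemble such that, for all $t\ge0$ and all partitions into $K$ bins,*
$$ED(t)\le\frac{4\rho_N(t)}N,\qquad ED_K(t)\le\frac{\sqrt{6K\rho_N(t)}}N.\tag{5}$$
*If $\mathcal X$ has $S<\infty$ states, the ensemble can be chosen so that, in addition, $\sup_{t\ge0}D(t)\le4S/N$ almost surely.*

**Proof.** We first treat finitely many times $t_1<\dots<t_J$. The idea is to leave a few members undecided at each time, so that the conditional mean of the histogram stays exactly equal to the solution of the master equation.

*The construction.* Give each member a path law $\nu^i$, initially $\mu$. At step $j$, let $v^i$ be the law of $X(t_j)$ under $\nu^i$. Put
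$$A=\{x:Np_{t_j}(x)\ge1\},\qquad H=|A|.$$
If $H\ge1$, apply Lemma 3.1 repeatedly to $(v^i)$. Take $F$ to be the positive entries with $x\in A$, and preserve the $H$ sums $\sum_iv^i(x)$, $x\in A$. Stop when $m<2H$.

The result is a rounding $(w^i)$ in which at most $2H$ members charge two or more states of $A$. For $H=0$ this holds with $w^i=v^i$. Now multiply $\nu^i$ by the density $(w^i/v^i)(X(t_j))$, with $0/0=0$. After step $J$, draw the $X^i$ independently from the final laws $\nu^i$.

After step $j$, the density of $\nu^i$ with respect to $\mu$ depends only on the path up to $t_j$. Under $\nu^i$, the process therefore continues from $w^i$ with the original transition kernels. By induction,
$$\sum_iw^i=\sum_iv^i=Np_{t_j}.\tag{6}$$

Step $j$ changes $\nu^i\varphi_i$ from $v^ig_i$ to $w^ig_i$, where $g_i(x)=\nu^i(\varphi_i\mid X(t_j)=x)$ is computed before the step. So $\nu^i\varphi_i$ is a martingale, and $\prod_i(\nu^i\varphi_i)^{1/3}$ is a supermartingale. It follows that the ensemble is exact and concentrated. It also follows that, given the first $j$ steps, $X^i(t_j)$ has law $w^i$ and (2) holds conditionally.

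*The error at $t_j$.* Put $\sigma_i=1-\sum_xw^i(x)^2$. A member that charges at most one state of $A$ has $\sigma_i\le2w^i(A^c)$. By (6),
$$\sum_i\sigma_i\le2H+2Np_{t_j}(A^c)=2\rho_N(t_j).$$
The conditional mean of $\|\delta_{X^i(t_j)}-w^i\|_1$ is $2\sigma_i$. Together with (6), this gives the first bound in (5).

By (2), the conditional variances of the bin counts sum to at most
$$3\sum_i\Big(1-\sum_kw^i(B_k)^2\Big)\le3\sum_i\sigma_i\le6\rho_N(t_j).$$
Their conditional means are $Np_{t_j}(B_k)$. The Cauchy–Schwarz inequality gives the second bound.

If $S<\infty$, follow each rounding by a second one at the same time, with $A=\mathcal X$. The preceding estimates are unaffected, since we may condition before the second rounding. Afterwards all but at most $2S$ of the $w^i$ are point masses. By (6), $ND(t_j)\le4S$ almost surely.

*All times.* Apply the construction to the grids $\{j2^{-r}:0\le j\le r2^r\}$. All marginal laws equal $\mu$, so the joint laws are tight in the $N$-fold product of the Skorokhod space. Any weak limit point is an exact ensemble. Inequality (1) passes to the limit for continuous $\varphi_i$. It extends to measurable $\varphi_i$ by bounded $\mu$-almost everywhere approximation.

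Since $\mu$ has no fixed jump times, the error bounds pass to the limit at every dyadic time. They extend to all $t$ because the paths are right-continuous and $p_t$ is continuous in $\ell^1$. □

**Remark 4.3.** The second bound in (5) has the form $C\sqrt{K/N}$ of the Cao–Petzold formula, with $N$ replaced by $N^2/\rho_N(t)$. No mixing assumption is needed, and the error does not accumulate in time.

## 5. Accuracy limitations

Call an exact ensemble *nonanticipating* if its members are adapted to a common filtration in which every process
$$\mathbf 1\{X^i(t)=x\}-\int_0^tQ(X^i(r),x)\,dr$$
is a martingale. In other words, each member keeps its own propensities when the past of the whole ensemble is known. Independent runs have this property. So do Markovian couplings that share reaction events between members, such as the split and stacked couplings [17].

**Theorem 5.1.** *Let $s<t$, fix a state $x$, and put $\delta=|p_t(x)-p_s(x)|$ and $\Lambda=\sum_z|Q(z,x)|$. Every nonanticipating exact ensemble satisfies*
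$$\eta:=\sup_{s\le r\le t}\ \sup_zE|e_r(z)|\ \ge\ \min\Big\{\frac\delta8,\ \frac{\sqrt{\delta/N}}{9\,(2+\Lambda(t-s))}\Big\}.$$

We have $|e_r(z)|\le D(r)$ and, for one species, $|e_r(z)|\le2\mathcal K(r)$. Both errors are therefore at least of order $N^{-1/2}$ on any time interval on which $p_r$ is not constant.

**Proof.** There are finitely many channels, so $\Lambda<\infty$. We may assume $\delta>0$ and $\eta\le\delta/8$. The process
$$M_r=n_r(x)-n_s(x)-\int_s^r(n_qQ)(x)\,dq,\qquad s\le r\le t,$$
is a bounded martingale. By the master equation,
$$M_t=N\Big(e_t(x)-e_s(x)-\int_s^t(e_qQ)(x)\,dq\Big).$$
Hence $E|M_t|\le N\eta\,(2+\Lambda(t-s))$.

The jumps of $M$ are those of the integer $n_r(x)$. Its quadratic variation thus satisfies $[M]_t\ge|n_t(x)-n_s(x)|$. By Markov's inequality, $|e_t(x)|+|e_s(x)|\le\delta/2$ with probability at least $1/2$. On this event, $[M]_t\ge N\delta/2$.

Burkholder's inequality [18], applied along refining partitions, states that $a\,P([M]_t\ge a^2)\le3E|M_t|$ for all $a>0$. Take $a=\sqrt{N\delta/2}$ and use $6\sqrt2<9$. □

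For arbitrary ensembles, what remains is true round-off error. The next result shows that the first bound in (5) cannot be improved in order, for any network and time with $\rho\ge2$.

**Theorem 5.2.** *Fix $t$ and an integer $M$ with $\rho_M(t)\ge2$. There is an $N\in(M,2M]$ for which every ensemble of size $N$ satisfies $D(t)\ge\rho_N(t)/(64N)$.*

**Proof.** Let $\langle a\rangle$ be the distance from $a$ to the nearest integer. Since counts are integers, $ND(t)\ge\sum_x\langle Np_t(x)\rangle$. Note also that $M\ge\rho_M(t)\ge2$.

For $0<p\le1/2$, put $k=\min\{\lfloor M/2\rfloor,\lfloor1/(2p)\rfloor\}$. Then
$$\langle Np\rangle+\langle(N+k)p\rangle\ge\langle kp\rangle=kp\ge\tfrac14\min\{1,Mp\}.$$
Summing over $M<N\le2M-k$ shows that the average of $\langle Np\rangle$ over $N\in(M,2M]$ is at least $\min\{1,Mp\}/16$.

At most one state has probability above $1/2$. So for some $N\in(M,2M]$,
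$$\sum_x\langle Np_t(x)\rangle\ge\frac{\rho_M(t)-1}{16}\ge\frac{\rho_M(t)}{32}\ge\frac{\rho_N(t)}{64}.\qquad\square$$

## 6. Application to the Schlögl reaction

The bistable example of [2] is a birth–death network with birth and death rates
$$b(x)=\tfrac12c_1N_1x(x-1)+c_3N_2,\qquad d(x)=\tfrac16c_2x(x-1)(x-2)+c_4x,$$
where all parameters are positive. Start it at a state $x_0$. In this section, implied constants depend on the parameters and on $x_0$.

The stationary law $\pi$ satisfies $\pi(x+1)/\pi(x)=b(x)/d(x+1)=O(1/(x+1))$, so it has factorial tails. Since $\delta_{x_0}\le\pi/\pi(x_0)$, we have $p_t\le\pi/\pi(x_0)$ for all $t$. It follows that $R=O(T)$, and that $\rho_N(t)=O(\log N/\log\log N)$ uniformly in $t$. For large $N$ and $T>0$, we obtain three conclusions.

- By Theorem 4.1, some exact ensemble has $E\sup_{t\le T}\mathcal K(t)=O(N^{-1}\log^4N\,\log^2(N+T))$. This is $o(N^{-1/2})$ even for $T=\exp(N^\gamma)$ with $\gamma<1/4$.
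- By Theorem 4.3, some exact ensemble has $\sup_{t\ge0}ED(t)=O(\log N/(N\log\log N))$.
- By Theorem 5.1 with $s=0$ and $x=x_0$, no nonanticipating exact ensemble has either error of order below $N^{-1/2}$ throughout $[0,T]$.

The first two conclusions serve different regimes. When the copy numbers are so widely spread that $\rho_N(t)$ is comparable to $N$, Theorem 4.3 gives no gain. Theorem 4.1 still applies, because it sees the parameters only through $\log R$.

## 7. Conclusion and discussion

Exactness alone does not force a self distance of order $N^{-1/2}$. For birth–death networks, $N$ exact trajectories can follow the master equation over a whole interval to within $1/N$, up to logarithms of $N$ and $R$. For general networks, the histogram can be kept at the round-off level of its occupied states. Away from equilibrium, any such improvement in order requires anticipation.

Three questions remain open. We do not know whether the logarithms in Theorem 4.1 are necessary. We do not know for which multi-species networks a bound of that kind holds for each copy number. Finally, it would be useful to approximate these ensembles without computing transition probabilities.

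## Appendix A. Proof of Lemma 3.1

Let $\mathcal L\subset\mathcal H$ be the common kernel of the functionals, so that $\dim\mathcal L\ge m/2$. For an operator $Y$ on $\mathcal H$, let $\mathcal B(Y)$ be its block diagonal part with respect to the spaces $\mathcal H_i$.

*A random direction.* Let $Y$ be positive definite and put $B=\mathcal B(Y)$. The operator $B^{-1/2}YB^{-1/2}$ has trace $m$. Its quadratic form is therefore at most $2$ on some vector of an orthonormal basis of $B^{1/2}\mathcal L$. This gives a unit vector $c\in\mathcal L$ with $c^{T}Yc\le2c^{T}\mathcal B(Y)c$. By compactness, such a vector also exists when $Y$ is only positive semidefinite.

Apply the minimax theorem to
$$\operatorname{tr}\big[Y(2\mathcal B(\Sigma)-\Sigma)\big]=\operatorname{tr}\big[\Sigma(2\mathcal B(Y)-Y)\big],$$
where $Y$ and $\Sigma$ are positive semidefinite with trace one, and $\Sigma$ has range in $\mathcal L$. We obtain a $\Sigma$ with $\Sigma\preceq2\mathcal B(\Sigma)$.

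Let $c=(c^i)$ be a unit eigenvector of $\Sigma$, chosen with probability equal to its eigenvalue and given a random sign. Then $c\in\mathcal L$ and $Ec=0$. For all functions $a_i$,
$$E\Big(\sum_ic^ia_i\Big)^2\le2\sum_iE(c^ia_i)^2.\tag{7}$$

*The iteration.* Let $s(w)$ be the smallest entry of $w$ in $F$. Iterate
$$w\mapsto w+\frac{s(w)}{10N}\,c$$
with independent copies of $c$. The iterates are families of probability vectors and form a bounded martingale, so they converge to some $W$ with $EW=w$ and $W-w\in\mathcal L$. The step lengths $s(w)/(10N)$ must tend to zero, so $s(W)=0$.

*Inequality (3).* By bounded convergence it suffices to check one step. We may assume that every $w^ig_i>0$, since otherwise both sides vanish. The step multiplies $w^ig_i$ by $1+u_i$, where $u_i$ is linear in $c^i$ and $|u_i|\le1/(10N)$.

Put $\alpha=\sum_iu_i$ and $q=\sum_iu_i^2$. Then $|\alpha|\le0.1$, $q\le0.01$ and $E\alpha=0$. By (7), $E\alpha^2\le2Eq$. Since $\log(1+u)\le u-0.45u^2$ for $|u|\le0.1$,
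$$\prod_i(1+u_i)^{1/3}\le e^{\zeta},\qquad\zeta=\alpha/3-0.15q.$$
Here $e^\zeta\le1+\zeta+0.55\zeta^2$ and $\zeta^2\le\alpha^2/9+0.011q$. Hence
$$Ee^\zeta\le1+\big(-0.15+0.55\,(2/9+0.011)\big)Eq\le1.\qquad\square$$

## Appendix B. Proof of Lemma 4.2

We first assume that $G$ and $G'$ are strictly positive, and find $g$ with $0\le g\le1$ and error at most $4\varepsilon$. If $P(Z\le y)\le\varepsilon$ or $P(Z>y)\le\varepsilon$, a constant $g$ suffices. Assume that both probabilities exceed $\varepsilon$.

By TP2, the ratio $G(z,u')/G(z,u)$ is nondecreasing in $z$ whenever $u'\ge u$, and likewise for $G'$. It follows that $h$ is nonincreasing in each argument. It also follows that $P(U\ge u\mid Z=z)$ and $P(V\ge v\mid Z=z)$ are nondecreasing in $z$. Write $\omega(u,v)=P(U=u,V=v)$.

*Step 1: reduction to one rectangle.* Define
$$u^+=\max\{u:P(U\ge u,Z\le y)\ge\varepsilon\},\qquad u^-=\min\{u:P(U\le u,Z>y)\ge\varepsilon\},$$
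and define $v^\pm$ in the same way. Let $\mathcal R=[u^-,u^+]\times[v^-,v^+]$, which may be empty, and put
$$g=\mathbf 1\{u<u^-\text{ or }v<v^-\}+h\,\mathbf 1_{\mathcal R}.$$

On the set $\{u<u^-\text{ or }v<v^-\}$, the error is the probability that $(U,V)$ lies in this set and $Z>y$. This is at most $2\varepsilon$. At all other points outside $\mathcal R$ we have $u>u^+$ or $v>v^+$, and the error is again at most $2\varepsilon$. The first term of $g$ is the sum of two indicators of rectangles. It remains to treat $h\mathbf 1_{\mathcal R}$ for nonempty $\mathcal R$.

Given $Z$, the variables $U$ and $V$ are independent. Chebyshev's inequality for monotone functions of $Z$, applied conditionally on $Z\le y$, gives
$$P(U\ge u^+,\ V\ge v^+,\ Z\le y)\ge\varepsilon^2.$$
By monotonicity of $h$, the left side is at most $h(u^+,v^+)$. Arguing symmetrically at the other corner, we have
$$h(u^+,v^+)\ge\varepsilon^2,\qquad1-h(u^-,v^-)\ge\varepsilon^2.\tag{8}$$

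*Step 2: mixed differences.* Put
$$\Delta(u,v)=h(u+1,v+1)-h(u+1,v)-h(u,v+1)+h(u,v),$$
$$r(u,v)=\frac{\omega(u+1,v+1)\,\omega(u,v)}{\omega(u+1,v)\,\omega(u,v+1)}.$$
We claim that
$$|\Delta(u,v)|\le4\log r(u,v).\tag{9}$$

Take expectations under the law of $Z$ given $(U,V)=(u,v)$. Let $L$ and $L'$ be the ratios $G(Z,u+1)/G(Z,u)$ and $G'(Z,v+1)/G'(Z,v)$, normalized to have mean one. They are nondecreasing in $Z$, and $r=E[LL']\ge1$.

With $f=\mathbf 1\{Z\le y\}$, the four values of $h$ in $\Delta$ are $E[LL'f]/r$, $E[Lf]$, $E[L'f]$ and $Ef$. Thus
$$\Delta=E\big[(L-1)(L'-1)\big(f-h(u+1,v+1)\big)\big].$$

For nonnegative nondecreasing functions of $Z$,
$$E\big[|L-EL|\,|L'-EL'|\big]\le3\operatorname{Cov}(L,L').$$
To see this, write each function as a constant plus a nonnegative combination of indicators of upper half-lines. By the triangle inequality and bilinearity, it suffices to treat $\mathbf 1\{Z>a\}$ and $\mathbf 1\{Z>b\}$ with $a\le b$. Put $\alpha=P(Z\le a)$ and $\gamma=P(Z>b)$. The covariance is $\alpha\gamma$, and the left side is
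$$\alpha\gamma\,\big[(1-\alpha)+(1-\alpha-\gamma)+(1-\gamma)\big]\le3\alpha\gamma.$$

Consequently $|\Delta|\le3(r-1)$. Monotonicity of $h$ also gives $|\Delta|\le1$. Since $\min\{1,3(r-1)\}\le4\log r$ for $r\ge1$, claim (9) follows.

*Step 3: summation.* The product of $r$ over the unit squares of $\mathcal R$ telescopes to
$$r^*=\frac{\omega(u^+,v^+)\,\omega(u^-,v^-)}{\omega(u^+,v^-)\,\omega(u^-,v^+)}=\frac{E[LL']}{EL\,EL'}.$$
Expectations are now conditional on $(U,V)=(u^-,v^-)$, and
$$L=\frac{G(Z,u^+)}{G(Z,u^-)},\qquad L'=\frac{G'(Z,v^+)}{G'(Z,v^-)}.$$
Let $z_0$ be the largest point of the support of $Z$ with $z_0\le y$. By (8) and monotonicity,
$$\varepsilon^2E[LL']\le E[LL'f]\le L(z_0)L'(z_0),\qquad EL\ge\varepsilon^2L(z_0),\qquad EL'\ge\varepsilon^2L'(z_0).$$
Hence $r^*\le\varepsilon^{-6}$. By (9), the sum of $|\Delta|$ over the unit squares of $\mathcal R$ is at most $24\log(1/\varepsilon)$.

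Summation by parts from the corner $(u^+,v^+)$ expresses $h\mathbf 1_{\mathcal R}$ as a combination of indicators of the rectangles $[u^-,u]\times[v^-,v]$. The coefficients are $h(u^+,v^+)$, the first differences along the two edges through that corner, and the $\Delta(u,v)$. The differences along each edge have one sign, so their absolute values sum to at most one. With the two rectangles of Step 1, the total is at most $5+24\log(1/\varepsilon)$.

*Step 4: kernels with zeros.* Compose $G$ and $G'$ with the stochastic kernel on $\mathbb Z_+$ proportional to $e^{-\theta(x-x')^2}$. The resulting kernels are strictly positive, and they are TP2 by the Cauchy–Binet formula. For large $\theta$, the law of the triple changes by at most $\varepsilon$ in $\ell^1$.

Take the function $g$ constructed for the new law. We have
$$E|h-g|=\sum_{u,v}\big|P(U=u,V=v,Z\le y)-g(u,v)\,\omega(u,v)\big|.$$
Since $0\le g\le1$, this sum changes by at most $2\varepsilon$ when we return to the original law. The error is thus at most $6\varepsilon$. □
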